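\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\hw}{\hat{\mathbf{w}}}
\newcommand{\bw}{\bar{\mathbf{w}}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\mC}{\mathbf{C}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\mP}{\mathbf{P}}
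\newcommand{\mQ}{\mathbf{Q}}
\newcommand{\mS}{\mathbf{S}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\bze}{\boldsymbol{\zeta}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\su}{\sum_{k=1}^K}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\title{The Error Floor of LocalNewton:\\ Lower Bounds for Affine-Invariant Model Exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In LocalNewton (Gupta et al., 2021), $K$ workers, each with $s$ samples in dimension $d$, take Newton steps and exchange only models. The method stalls at an error floor, and its adaptive variant finishes by exchanging gradients. We ask whether a better use of models could remove the floor. We study unregularized linear-prediction losses with $s\ge d$, and all protocols that exchange models and scalars with workers that are affine-invariant, as Newton's method is. Memory, local computation, the number of scalars and the master are unrestricted. We count only the number $m$ of models exchanged with each worker.
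For any dataset whose features are perturbed by Gaussian noise of variance $\tau^2$, we prove that the expected squared gradient at the output is at least $\tau^2(d-m-3)/(Ks)$ times the expected mean square of the whitened local gradients.
For Gaussian least squares the trade-off is sharp to within three samples. In minimax distance to the optimum, a worker is worth at most $s-d+m+2$ samples. One round of LocalNewton attains $s-d-1$, and a two-round protocol attains $s-d+m-1$ as $K\to\infty$ (for $s\ge d+4$ and $2\le m\le d+1$). Hence, for $s\ge 2d$, halving the floor of LocalNewton takes $\Omega(d)$ models per worker, which is the order of the cost of sending the Hessian.
For well-specified Gaussian logistic regression with a parameter in the unit ball, large $K$ and $d$, and $m\le d/2$, the excess training loss is $\Omega(d^2/(Ks^2))$ with probability at least $0.9$.
\end{abstract}

\section{Introduction}

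When a learning problem is spread over many machines, each synchronization can cost more than the computation around it. Second-order methods need few iterations, but an iteration often needs several synchronizations. GIANT \cite{giant}, for example, first assembles and broadcasts the global gradient and only then collects Newton directions.

Gupta et al.\ \cite{ln} proposed LocalNewton, which drops the exchange of gradients. Every worker takes $L$ Newton steps on its own $s$ samples, and the master averages the resulting models. Like Newton's method, the algorithm does not depend on the coordinates in which the features are written. The price is an error floor, which \cite{ln} bounds by $O(1/\sqrt s)$ in training loss. Their Adaptive LocalNewton therefore switches to GIANT when progress stops, and they ask how far the guarantees can be improved, with or without a floor.

There are many ways to try to avoid the switch. The master could reweight the models, add momentum, or search over the span of past updates. The workers could keep correction terms, refit on subsamples, or return models for several values of $L$, as suggested in \cite{ln}. In this paper we prove lower bounds that cover all of these at once.

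{\bf Our contributions.}
We study protocols in which affine-invariant workers exchange at most $m$ models each, and any number of scalars, with an arbitrary master. The losses are unregularized, $s\ge d$, and $n=Ks$. Our results are the following.

1. \emph{A floor for every perturbed dataset}: Add Gaussian noise of variance $\tau^2$ to the features of any dataset, partitioned evenly in any way. At the output of any such protocol, the squared global gradient is at least about $\tau^2(d-m)/n$ times the mean square of the whitened local gradients. The failure probability is exponentially small in $d-m$, and convexity is not needed (Theorem~\ref{thm:general}).

2. \emph{A sharp trade-off}: For Gaussian least squares with noise variance $\sigma^2$ and $s\ge d+2$, put
\begin{equation}\label{eq:E}
\cE(t)=\sigma^2 d\Big(\frac{1}{Kt}-\frac{1}{n-d-1}\Big).
\end{equation}
We read $t$ as the number of samples that a worker is worth. The mean squared distance from LocalNewton to the optimum is $\cE(s-d-1)$. In the worst case over the regression vector, no protocol does better than $\cE(s-d+m+2)$. For $s\ge d+4$ and $2\le m\le d+1$, a two-round protocol attains $\cE(s-d+m-1)+o(1/K)$ (Theorem~\ref{thm:sharp}). Thus a worker loses about $d$ samples, and each further model recovers one.

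3. \emph{Limits on the training loss}: For Gaussian least squares with $m\ll d\ll s$, the first round of LocalNewton is optimal in the class, including the leading constant. Its excess loss has order $\sigma^2d^2/(Ks^2)$. A lower bound of order $d^2/(Ks^2)$ also holds for well-specified Gaussian logistic regression, when the parameter is in the unit ball, $m\le d/2$, and $K$ and $d$ are large (Corollary~\ref{cor:loss}).

{\bf Related Work.}
One-shot averaging is analyzed in \cite{zdw,dane,rn}. Dobriban and Sheng \cite{ds} found the efficiency of optimally weighted averaging for linear regression, and our formulas for LocalNewton are the Gaussian case of their calculation. The closest lower bound is due to Liu and Ihler \cite{li}. For curved exponential families, they bound the distance from any function of the local maximum likelihood estimators to the global one. Following Fisher and Efron \cite{efron}, they interpret the loss as a number of samples per machine. Their bound concerns one round, one estimator per worker, and $n\to\infty$ in fixed dimension. For regression, our bounds allow interaction, other local estimators and unlimited invariant side information, and they hold at finite $s$, $d$ and $K$.

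For iterative local methods, Charles and Kone\v{c}n\'y \cite{ck} describe a trade-off between rate and bias. Wang \cite{wang} determines it exactly for heterogeneous quadratic clients that apply a fixed spectral filter; persistent state and changing filters are outside that model. The round lower bounds of Arjevani and Shamir \cite{as} allow gradients to be exchanged. For smooth strongly convex losses they decay geometrically, so they do not give a floor.

Technically, our problem is related to linear algebra without the transpose. Derezi\'nski, Epperly and Meyer \cite{dem} prove that solving a linear system can require $\Omega(d)$ forward products, and Halikias, Hochstenbach and Townsend \cite{hht} give non-identifiability results for least squares. Our workers can also apply the \emph{pseudoinverse} of their data matrix, which would solve those problems in one query. Conditioning a Gaussian matrix on adaptive products is a standard tool \cite{bhsw}. Our main lemmas handle adaptive inverse queries too, using shears in place of rotations. The perturbation model comes from smoothed analysis \cite{st}. Combining the conditional score of a transcript with the van Trees inequality \cite{gl} follows Barnes, Han and \"Ozg\"ur \cite{bho}.

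\section{Problem Formulation}

{\bf Notation.} Vectors and matrices are bold, $\|\cdot\|$ is the Euclidean norm, and $\|\cdot\|_2$ is the spectral norm. A superscript $k\in[K]=\{1,\dots,K\}$ refers to a worker. For a subspace $V\subseteq\R^d$, let
\[
G_V=\{\A\in\R^{d\times d}:\ |\det\A|=1,\ \A\vv=\vv\text{ for all }\vv\in V\}.
\]

{\bf Problem Setup.} The goal is to minimize
\[
f(\w)=\frac1K\su f^k(\w),\qquad f^k(\w)=\frac1s\sum_{j\in\mathcal S_k}\ell(\x_j^T\w,y_j),
\]
where $\mathcal S_1,\dots,\mathcal S_K$ partition $[n]$ into $K\ge2$ sets of size $s\ge d$. We write $\g=\nabla f$ and $\g^k=\nabla f^k$, and $\w^*$ for the minimizer of $f$ when it exists.

{\bf Data distribution at each worker}: Worker $k$ holds a matrix $\X^k\in\R^{s\times d}$ of rank $d$, with rows $\x_j^T$, and labels $\y^k\in\R^s$. Define
\[
\Sig^k=\frac1s(\X^k)^T\X^k,\qquad \Lambda(\w)=\frac1K\su \g^k(\w)^T(\Sig^k)^{-1}\g^k(\w).
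\]
Thus $\Lambda$ is the mean square of the whitened local gradients. At $\w^*$ the local gradients sum to zero, but $\Lambda(\w^*)$ is typically positive.

By \emph{Gaussian least squares} we mean $\ell(u,y)=(u-y)^2/2$ with independent samples $\x_j\sim N(0,\I)$ and $y_j\mid\x_j\sim N(\x_j^T\bth,\sigma^2)$, where $\sigma>0$ and $s\ge d+2$.

\section{Algorithms}

We first define the class of protocols to which the lower bounds apply. We then give a member of the class that will match them.

\subsection{Model-exchange protocols}

Replacing $\X^k$ by $\X^k\A$ and each model $\vv$ by $\A^{-1}\vv$ changes no prediction. We ask that the workers respect this symmetry.

\begin{definition}\label{def:protocol}
A \emph{protocol} is a fixed finite list of messages, each between the master and one worker. Each message is declared to be a \emph{model} (a vector in $\R^d$) or a \emph{scalar} (a real number). All parties see a random seed $\omega$ that is independent of the data.

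The master's messages and its output $\hw$ are arbitrary Borel functions of $\omega$ and the earlier messages. A worker's message is a Borel function $\Phi$ of its data, the models $\vv_1,\dots,\vv_i$ and scalars $\vc$ that it has sent or received, and $\omega$. Whenever $|\det\A|=1$, we require
\begin{equation}\label{eq:equiv}
\Phi(\X\A,\y;\A^{-1}\vv_1,\dots,\A^{-1}\vv_i;\vc;\omega)=
\begin{cases}\A^{-1}\Phi_0&\text{for a model,}\\ \Phi_0&\text{for a scalar,}\end{cases}
\end{equation}
where $\Phi_0=\Phi(\X,\y;\vv_1,\dots,\vv_i;\vc;\omega)$. The protocol has \emph{budget} $m$ if the models exchanged with any one worker always span at most $m$ dimensions.
\end{definition}

Condition \eqref{eq:equiv} is weaker than full affine invariance, since it involves only linear maps that preserve volume. Search directions count as models. Zero vectors are free, so a data-dependent schedule of bounded length can be padded to a fixed one. We call the list of all messages the \emph{transcript}.

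Under the change of coordinates, the local gradient becomes $\A^T\g^k$ and the local Hessian $\mH^k$ becomes $\A^T\mH^k\A$. Hence the Newton direction $(\mH^k)^{-1}\g^k$ is a valid model. Loss values and directional derivatives are valid scalars, and so the Armijo step size is invariant. It follows that $R$ rounds of LocalNewton form a protocol of budget $2R$, for any schedule of $L$.

The class also contains Adaptive LocalNewton up to its switch, and it allows a global line search \cite{bischoff}, bias correction by subsampling \cite{zdw}, and determinantal weights \cite{dm}. A worker may even send its labels, its whole hat matrix, and the predictions $\X^k\vv$ of every model it has seen. The gradient itself is not a valid message. Local SGD, truncated conjugate gradients, and ridge or proximal terms use the Euclidean inner product at the workers, and they are outside the class.

\subsection{A two-round protocol}

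{\bf Motivating Example (Least squares).} With unit steps, one local Newton iteration reaches the local minimizer $\w^k$, as noted in \cite{ln}. So for every $L$, LocalNewton stays at $\bw=\frac1K\sum_k\w^k$ from the first round on. Throughout, LocalNewton on least squares refers to this unit-step version. The optimum is $\w^*=(\sum_k\Sig^k)^{-1}\sum_k\Sig^k\w^k$. To move towards it, the master would like to know the vectors $\g^k(\bw)=\Sig^k(\bw-\w^k)$. A directional derivative reveals one coordinate of such a vector, and Algorithm~\ref{alg} collects $m-1$ coordinates from each worker. We will see that this slow approach is essentially optimal, although a worker could instead reply with $d$-dimensional models of its own choice.

\begin{algorithm}[t]
\SetKwInOut{Input}{Input}
\Input{Budget $2\le m\le d+1$; $K_0=\lceil K^{2/3}\rceil<K$}
Workers $1,\dots,K_0$ send their local minimizers; let $\w_0$ be the average\\
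\For{$k=K_0+1$ to $K$ in parallel}{
The master sends $\w_0$ and $m-2$ fresh $N(0,\I)$ vectors\\
The worker returns $\p^k=(\Sig^k)^{-1}\g^k(\w_0)$, and the derivatives of $f^k$ at $\w_0$ along $\p^k$ and along the $m-2$ vectors\\
The master computes $\mQ^k\g^k(\w_0)$, where $\mQ^k$ is the orthogonal projector onto the span of these $m-1$ directions
}
Output $\hw=\w_0-\frac{s}{s-d+m-1}\cdot\frac1{K-K_0}\sum_{k>K_0}\mQ^k\g^k(\w_0)$
\caption{Averaging with a projected correction (least squares)}\label{alg}
\end{algorithm}

\emph{Comparison with GIANT}: For least squares, let $\mH=\nabla^2f$ and suppose that $(1-\epsilon)\mH\preceq\mH^k\preceq(1+\epsilon)\mH$ for all $k$, with $\epsilon\le1/2$. One unit GIANT step then multiplies the error in the $\mH$-norm by $O(\epsilon^2)$ \cite{dane,giant}. The iterates of GIANT are also affine-invariant, and it uses $O(1)$ vectors per worker per step. It is outside Definition~\ref{def:protocol} because some of those vectors are gradients.

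\section{Lower Bounds and Matching Guarantees}

{\bf Assumptions}: The pairs $(\X^k,\y^k)$ are independent over $k$, and the following hold.
\begin{enumerate}
\item The loss $\ell$ is Borel and differentiable in its first argument.
\item $\X^k=\bar\X^k+\tau\Z^k$, where $\bar\X^k$ is any fixed matrix, $\tau>0$, and $\Z^k$ has independent $N(0,1)$ entries.
\item For a fixed $\bth\in\R^d$, the law of $\y^k$ given $\X^k$ has a Borel density $q_k(\y\mid\X^k\bth)$ with respect to a $\sigma$-finite measure.
\end{enumerate}
Arbitrary fixed labels are the case $\bth=0$. Gaussian least squares and Gaussian logistic regression have $\bar\X^k=0$ and $\tau=1$.

The first lemma says that a worker's data can be sheared, in a way chosen after reading the transcript, without changing the transcript or the volume.

\begin{lemma}\label{lem:volume}
Fix a protocol, its seed, a worker $k$, its labels, and the data of the other workers. Let $T(\X)$ be the transcript when $\X^k=\X$. For a transcript $t$, let $V(t)$ be the span of the models exchanged with worker $k$, and let $\mC(t)\in G_{V(t)}$ be a Borel function of $t$. Then $\Psi(\X)=\X\mC(T(\X))$ satisfies $T(\Psi(\X))=T(\X)$, and
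\[
\int F(\Psi(\X))\,d\X=\int F(\X)\,d\X\qquad\text{for every Borel }F\ge0,
\]
where $d\X$ is Lebesgue measure on the $s\times d$ matrices of rank $d$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:aux}.\end{proof}

It follows that the unseen part of each local gradient is exactly Gaussian, however the models were chosen.

\begin{lemma}\label{lem:gauss}
Let Assumptions 1--3 hold. Fix a protocol, and let $\vv\in\R^d$ be a Borel function of its seed and transcript. Put $\z^k=(\Sig^k)^{-1}\g^k(\vv)$ and $\vu^k=\X^k\z^k$. Let $\bPi^k$ be the orthogonal projector onto the vectors orthogonal to $\bth$, $\vv$, $\z^k$ and all models exchanged with worker $k$.

There is a $\sigma$-field $\cT$ for which the seed, the transcript, and all $\vu^k$ and $\bPi^k$ are measurable, and given which the vectors $s\,\g^k(\vv)$, $k\in[K]$, are independent Gaussians with covariances
\[
\tau^2\|\vu^k\|^2\,\bPi^k .
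\]
If $\bar\X^k=0$, then $\E[\bPi^k\g^k(\vv)\mid\cT]=0$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:aux}.\end{proof}

We can now state the main theorems. In the first, the protocol may depend on $\tau$, $\bth$ and all the $\bar\X^k$.

\begin{theorem}[General losses]\label{thm:general}
Let Assumptions 1--3 hold, and let $\hw$ be the output of a protocol of budget $m$, where $D=d-m-3\ge1$. For $0<\epsilon<1$, with probability at least $1-e^{-\epsilon^2D/4}$,
\begin{equation}\label{eq:main}
\|\g(\hw)\|^2\ \ge\ (1-\epsilon)\,\frac{\tau^2D}{n}\,\Lambda(\hw).
\end{equation}
Moreover, $\E\|\g(\hw)\|^2\ge\frac{\tau^2D}{n}\,\E\Lambda(\hw)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:general}. In outline, Lemma~\ref{lem:gauss} leaves at least $D$ random coordinates in each local gradient. They are independent across workers, so their variances add.
\end{proof}

\begin{corollary}[Training loss]\label{cor:loss}
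Let $\hw$ be the output of a protocol of budget $m$.
\begin{enumerate}
\item In the setting of Theorem~\ref{thm:general}, suppose that each $\ell(\cdot,y)$ is $\mu$-strongly convex and that the realized $f$ is $M$-smooth. Let $\Delta=f(\w^*)-\frac1K\sum_k\min f^k$. On the event \eqref{eq:main},
\[
f(\hw)-f(\w^*)\ge(1-\epsilon)\,\frac{\mu\tau^2}{M}\cdot\frac Dn\,\Delta .
\]
\item For Gaussian least squares, LocalNewton satisfies
\[
\E[f(\bw)-f(\w^*)]=F_{\rm LN}:=\frac{\sigma^2(K-1)\,d(d+1)}{2nK(s-d-1)}.
\]
If $d\to\infty$, $d/s\to0$ and $m/d\to a\in[0,1)$, then with probability tending to one, $f(\hw)-f(\w^*)\ge(1-a-o(1))F_{\rm LN}$.
\item Let $\ell(u,y)=\log(1+e^u)-yu$. Let the samples be independent, with $\x_j\sim N(0,\I)$ and $y_j\in\{0,1\}$ drawn from the logistic model with parameter $\|\bth\|\le1$. There are absolute constants $c,C>0$ such that, if $K\ge C$, $s\ge d\ge C$ and $m\le d/2$, then with probability at least $0.9$,
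\[
f(\hw)-\inf f\ \ge\ c\,\frac{d^2}{Ks^2}.
\]
\end{enumerate}
\end{corollary}
\begin{proof} See Appendix~\ref{app:general}.\end{proof}

\begin{remark}
The instances in part 2 lie within the setting of \cite{ln}. With high probability $f$ has condition number $1+o(1)$ and the sample Hessians have norm $O(d+\log n)$. The sample-size condition of \cite{ln} therefore holds once $s$ is a large multiple of $(d+\log n)\log(dK)$. Given the unordered dataset, the partition is uniformly random. So for each protocol, the lower bound also holds on some fixed dataset, with high probability over the partition and the seed.
\end{remark}

Part 2 needs $s\gg d$, whereas $s<3d$ for four of the five datasets in \cite{ln}. The next theorem is sharp in that regime as well. Here the protocol may not depend on $\bth$.

\begin{theorem}[Least squares]\label{thm:sharp}
Consider Gaussian least squares, and let $\cE$ be as in \eqref{eq:E}.
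\begin{enumerate}
\item Every protocol of budget $m$ satisfies
\[
\sup_{\bth}\E\|\hw-\w^*\|^2\ge\cE(s-d+m+2),\qquad
\sup_{\bth}\E\|\hw-\bth\|^2\ge\frac{\sigma^2d}{K(s-d+m+2)}.
\]
\item For every $\bth$, LocalNewton satisfies $\E\|\bw-\w^*\|^2=\cE(s-d-1)$.
\item Fix $\sigma$, $d$, $s\ge d+4$ and $2\le m\le d+1$. Algorithm~\ref{alg} has budget $m$, and as $K\to\infty$ it satisfies
\[
\sup_{\bth}\E\|\hw-\w^*\|^2\le\cE(s-d+m-1)+o(1/K).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
The full proof is in Appendix~\ref{app:sharp}. The lower bound has three steps.
\begin{enumerate}
\item The score of a worker's data is a multiple of $\g^k(\bth)$, and its mean square is $sd/\sigma^2$.
\item By Lemma~\ref{lem:gauss}, at least $(d-m-2)d/\sigma^2$ of this remains as variance after the transcript is revealed.
\item The van Trees inequality turns the remaining information into a bound on the risk.\qedhere
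\end{enumerate}
\end{proof}

\begin{remark}\label{rem:ratio}
The ratio of the lower bound to the floor of LocalNewton is
\[
\frac{\cE(s-d+m+2)}{\cE(s-d-1)}=\Big(1-\frac{K(m+3)}{(K-1)(d+1)}\Big)\frac{s-d-1}{s-d+m+2}.
\]
It tends to one whenever $m+3=o(\min\{d,s-d\})$, uniformly in $K\ge2$. For $s\ge2d$ and large $d$, halving the floor therefore needs $m=\Omega(d)$. This means $\Omega(d)$ rounds at $O(1)$ models per round, and $\Omega(d^2)$ numbers per worker.
\end{remark}

\begin{remark}
This justifies the last stage of Adaptive LocalNewton. On these instances, no rule for choosing $L$ and no change at the master can replace it. To get substantially below the floor in $o(d)$ rounds of $O(1)$ vectors, the workers must send messages that violate \eqref{eq:equiv}, such as gradients.
\end{remark}

\section{Numerical Evaluation}

Table~\ref{tab} evaluates Theorem~\ref{thm:sharp} at the problem sizes used in \cite{ln}, with $K=100$. It lists the smallest $m$ for which the ratio in Remark~\ref{rem:ratio} is at most $1/2$. These are lower bounds for Gaussian least squares of the same shape. They are not measurements on the datasets themselves.

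\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
Shape of & $s$ & $d$ & Models per worker & Rounds\\
\midrule
w8a & 480 & 300 & 79 & 40\\
Covtype & 5000 & 2916 & 850 & 425\\
EPSILON & 4000 & 2000 & 660 & 330\\
a9a & 320 & 123 & 44 & 22\\
ijcnn1 & 490 & 22 & 9 & 5\\
\bottomrule
\end{tabular}
\caption{Communication that any protocol needs to halve the mean squared distance to $\w^*$ that LocalNewton reaches in one round. A round carries one model in each direction.}\label{tab}
\end{table}

\section{Conclusion}

On unregularized problems with Gaussian noise in the features, affine-invariant workers that exchange few models cannot make their gradients cancel. For Gaussian least squares, LocalNewton already has the smallest floor to leading order, and each further model is worth one sample per worker. Our proofs do not cover ridge penalties, such as the one in the experiments of \cite{ln}, or the case $s<d$. For logistic regression we have proved only a lower bound, with large unoptimized constants. It would be interesting to find the exact trade-off in these cases.

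\appendix

\section{Auxiliary Lemmas and their Proofs}\label{app:aux}

\paragraph{Integration over cosets.}
A group is unimodular if its left Haar measure is also right invariant. The measure is then invariant under inversion. The groups $GL_r(\R)$ and $\{\mS\in GL_r(\R):|\det\mS|=1\}$ are unimodular. So is $G_V$. Indeed, in a basis that begins with a basis of $V$, its elements are
\[
\begin{pmatrix}\I&\B\\0&\mS\end{pmatrix},\quad|\det\mS|=1,\qquad\text{with product}\quad(\B,\mS)(\B',\mS')=(\B'+\B\mS',\mS\mS').
\]
The product of Lebesgue measure in $\B$ and Haar measure in $\mS$ is invariant on both sides, because $\B\mapsto\B\mS'$ preserves volume.

Let $H\subseteq G$ be closed unimodular subgroups of $GL_d(\R)$. The quotient integral formula \cite[Section 2.6]{folland} gives a measure on $G/H$ such that
\[
\int_G\varphi(\A)\,d\A=\int_{G/H}\int_H\varphi(\A\B)\,d\B\,d(\A H)\qquad\text{for all Borel }\varphi\ge0 .
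\]
(The usual statement for compactly supported continuous $\varphi$ extends, since both sides define Radon measures.) We use the following consequence.
\begin{itemize}
\item[(Q)] Two nonnegative Borel functions $\varphi$ have the same integral over $G$ if their integrals $\int_H\varphi(\A\B)\,d\B$ agree for all $\A\in G$. The same holds if their integrals $\int_H\varphi(\B\A)\,d\B$ agree for all $\A\in G$.
\end{itemize}
The second statement is the first applied to $\A\mapsto\varphi(\A^{-1})$.

\begin{proof}[Proof of Lemma~\ref{lem:volume}]
Let $N$ be the number of messages. Let $T_i(\X)$ be the first $i$ of them, and let $V_i(\X)$ be the span of the models among them that are exchanged with worker $k$.

\emph{Step 1: The transcript is unchanged.} We claim that
\begin{equation}\label{eq:same}
T_i(\X\A)=T_i(\X)\qquad\text{for all }\A\in G_{V_i(\X)}.
\end{equation}
Suppose that the two runs agree before message $j\le i$. If message $j$ comes from the master or another worker, it agrees too. Suppose that it comes from worker $k$. Since $\A^{-1}$ fixes that worker's earlier models, \eqref{eq:equiv} shows that a scalar is unchanged and that a model $\vv$ becomes $\A^{-1}\vv$. The latter equals $\vv$, because $\vv\in V_i(\X)$. This proves \eqref{eq:same}, and with it $T\circ\Psi=T$.

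\emph{Step 2: Haar measure is preserved.} We prove by downward induction on $i$ that, for every $\X_0$ of rank $d$,
\begin{equation}\label{eq:ind}
\int_GF(\Psi(\X_0\A))\,d\A=\int_GF(\X_0\A)\,d\A,\qquad G=G_{V_i(\X_0)}.
\end{equation}
For $i=N$, \eqref{eq:same} gives $\Psi(\X_0\A)=\X_0\A\mC$ with the fixed matrix $\mC=\mC(T(\X_0))\in G$. So \eqref{eq:ind} is right invariance.

Assume \eqref{eq:ind} for $i+1$ and all base points. If message $i+1$ is not a model exchanged with worker $k$, then $V_{i+1}=V_i$ and there is nothing to prove. Otherwise let $\vv$ be its value at $\X_0$. Put $V'=V_i(\X_0)+\R\vv$ and $H=G_{V'}\subseteq G$. By \eqref{eq:same}, the first $i$ messages are the same at all points $\X_0\A$ with $\A\in G$. There are two cases.

\emph{The master sends the model.} Its value is then $\vv$ at every $\X_0\A$, so $V_{i+1}(\X_0\A)=V'$. The induction hypothesis at $\X_0\A$ reads
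\[
\int_HF(\Psi(\X_0\A\B))\,d\B=\int_HF(\X_0\A\B)\,d\B .
\]
The first part of (Q) gives \eqref{eq:ind}.

\emph{The worker sends the model.} By \eqref{eq:equiv}, its value at $\X_0\A$ is $\A^{-1}\vv$. Hence $V_{i+1}(\X_0\A)=\A^{-1}V'$, and the corresponding group is $\A^{-1}H\A$. The isomorphism $\B\mapsto\A^{-1}\B\A$ carries Haar measure on $H$ to a Haar measure on that group. So the induction hypothesis at $\X_0\A$ reads
\[
\int_HF(\Psi(\X_0\B\A))\,d\B=\int_HF(\X_0\B\A)\,d\B .
\]
The second part of (Q) gives \eqref{eq:ind}.

\emph{Step 3: Lebesgue measure is preserved.} Almost every $\X$ has an invertible top $d\times d$ block $\mS$, and can be written as $\X=\binom{\I}{\Z}\mS$. In these coordinates,
\[
d\X=|\det\mS|^{s-d}\,d\Z\,d\mS=|\det\mS|^{s}\,d\Z\,d^\times\mS,
\]
where $d^\times\mS=|\det\mS|^{-d}d\mS$ is Haar measure on $GL_d(\R)$. The weight $|\det\mS|^s$ is constant on each coset of $G_{\{0\}}$. For fixed $\Z$, the case $i=0$ of \eqref{eq:ind} thus shows that $|\det\mS|^sF(\Psi(\X))$ and $|\det\mS|^sF(\X)$ have equal integrals over every left coset. Apply (Q) to $G_{\{0\}}\subset GL_d(\R)$, and integrate over $\Z$.
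\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
For the analysis, extend the protocol as follows. The master sends $\bth$ and $\vv$ to each worker. Worker $k$ replies with the model $\z^k$. It then sends, as scalars, the predictions $\X^k\vv'$ of every model $\vv'$ that it has exchanged. These messages satisfy \eqref{eq:equiv}. Let $T$ be the extended transcript, and let $\cT$ be generated by $T$ and the seed. Then $\vu^k$ and $\bPi^k$ are $\cT$-measurable.

Since $s\,\g^k(\vv)=(\X^k)^T\vu^k$, we have
\begin{align}
s\,\g^k(\vv)&=(\I-\bPi^k)(\X^k)^T\vu^k+\bPi^k(\bar\X^k)^T\vu^k+\bxi^k,\label{eq:split}\\
\bxi^k&:=\bPi^k(\X^k-\bar\X^k)^T\vu^k.\nonumber
\end{align}
The predictions determine $\X^k(\I-\bPi^k)$, so the first two terms of \eqref{eq:split} are $\cT$-measurable. It remains to find the conditional law of the $\bxi^k$.

Fix $k$ and drop the superscript. Let $Y$ collect the seed, the labels $\y$ of this worker, and the data of all other workers. For a fixed $\va\in\R^d$, define the shear
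\[
\mC(T)=\I-\tau^2\z(\bPi\va)^T .
\]
It fixes every model exchanged with this worker. Its determinant is $1-\tau^2\va^T\bPi\z=1$. So Lemma~\ref{lem:volume} applies for each value of $Y$, with $\Psi(\X)=\X-\tau^2\vu(\bPi\va)^T$. Note that $\Psi(\X)\bth=\X\bth$. If $p$ is the Gaussian density of $\X$, expanding the square gives
\[
p(\Psi(\X))=p(\X)\exp\Big(\va^T\bxi-\tfrac12\tau^2\|\vu\|^2\|\bPi\va\|^2\Big).
\]
Apply Lemma~\ref{lem:volume} to $F(\X)=\varphi(T(\X),Y)\,q_k(\y\mid\X\bth)\,p(\X)$, where $\varphi\ge0$ is Borel. Then integrate over $\y$, the seed and the other data. We obtain
\[
\E\Big[\varphi(T,Y)\exp\Big(\va^T\bxi-\tfrac12\tau^2\|\vu\|^2\|\bPi\va\|^2\Big)\Big]=\E\,\varphi(T,Y).
\]
Hence, almost surely,
\[
\E\big[e^{\va^T\bxi}\mid T,Y\big]=\exp\big(\tfrac12\tau^2\|\vu\|^2\,\va^T\bPi\va\big)
\]
for all rational $\va$. A moment generating function is convex, so it is then finite and continuous everywhere, and the identity holds for all $\va$. Thus $\bxi^k$ has law $N(0,\tau^2\|\vu^k\|^2\bPi^k)$ given $(T,Y)$.

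This law depends only on $T$, and the vectors $\bxi^{k'}$ with $k'\ne k$ are functions of $(T,Y)$. So, given $\cT$, each $\bxi^k$ is independent of the collection of all the others. Both claims now follow from \eqref{eq:split}.
\end{proof}

We also use three standard facts about an $N\times d$ standard Gaussian matrix $\Z$. First, $\E(\Z^T\Z)^{-1}=\I/(N-d-1)$ if $N\ge d+2$. Second, $1/(\va^T(\Z^T\Z)^{-1}\va)$ has law $\chi^2_{N-d+1}$ for a unit vector $\va$ if $N\ge d$ \cite{muirhead}. Third, $\|\Z\|_2\le\sqrt N+\sqrt d+t$ with probability at least $1-e^{-t^2/2}$ \cite{dsz}.

From now on $\X$ and $\y$ denote the pooled data, and we write $\W=\X^T\X$ and $\W^k=s\Sig^k$. The next calculation is known (compare \cite{ds}) and is included for completeness.

\begin{lemma}\label{lem:avg}
For Gaussian least squares, $\E\|\bw-\w^*\|^2=\cE(s-d-1)$ and $\E[f(\bw)-f(\w^*)]=F_{\rm LN}$.
\end{lemma}
\begin{proof}
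Given $\X$, both $\bw$ and $\w^*$ are linear unbiased estimators of $\bth$. Their cross-covariance is $\sigma^2\W^{-1}$. So $\bw-\w^*$ has mean zero and covariance
\[
\mC=\sigma^2\Big(\frac1{K^2}\su(\W^k)^{-1}-\W^{-1}\Big).
\]
This gives $\E\tr\mC=\cE(s-d-1)$. The expected excess loss is $\E\tr(\W\mC)/(2n)$. By independence of the workers,
\[
\E\tr(\W\mC)=\frac{\sigma^2}{K}\Big(d+\frac{(K-1)sd}{s-d-1}\Big)-\sigma^2d=\frac{\sigma^2(K-1)d(d+1)}{K(s-d-1)}.\qedhere
\]
\end{proof}

\section{Proofs of Theorem~\ref{thm:general} and Corollary~\ref{cor:loss}}\label{app:general}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Apply Lemma~\ref{lem:gauss} with $\vv=\hw$. Each $\bPi^k$ has rank at least $D$. The quantity
\[
U=\su\|\vu^k\|^2=n\Lambda(\hw)
\]
is $\cT$-measurable. Given $\cT$, the vector $n\g(\hw)=\sum_ks\,\g^k(\hw)$ is Gaussian with covariance $\tau^2\sum_k\|\vu^k\|^2\bPi^k$. The trace of this matrix is at least $\tau^2DU$, which proves the bound in expectation.

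If $U=0$, then \eqref{eq:main} is trivial. Otherwise let $\bze=n\g(\hw)/(\tau\sqrt U)$. Its conditional covariance has eigenvalues $\lambda_i\in[0,1]$ with $\sum_i\lambda_i\ge D$. For $t>0$, a real Gaussian variable $\zeta$ with any mean and with variance $\lambda\in[0,1]$ satisfies
\[
\E e^{-t\zeta^2/2}\le(1+t\lambda)^{-1/2}\le(1+t)^{-\lambda/2}.
\]
Apply this in an eigenbasis, and use Markov's inequality with $t=\epsilon/(1-\epsilon)$:
\[
\mathbb P\big(\|\bze\|^2<(1-\epsilon)D\mid\cT\big)\le\exp\Big(\frac D2\big(\epsilon+\log(1-\epsilon)\big)\Big)\le e^{-\epsilon^2D/4}.
\]
The inequality $\|\bze\|^2\ge(1-\epsilon)D$ is exactly \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:loss}]
\textbf{Part 1.} Strong convexity of $\ell$ gives
\[
f^k(\w+\h)\ge f^k(\w)+\h^T\g^k(\w)+\frac\mu2\h^T\Sig^k\h .
\]
Minimize over $\h$ and average over $k$. For every $\w$, this yields
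\[
\Lambda(\w)\ge2\mu\Big(f(\w)-\frac1K\su\min f^k\Big)\ge2\mu\Delta .
\]
Smoothness gives $f(\hw)-f(\w^*)\ge\|\g(\hw)\|^2/(2M)$. Now use \eqref{eq:main}.

\textbf{Part 2.} The formula for LocalNewton is in Lemma~\ref{lem:avg}. Let $\mP^k$ be the orthogonal projector onto the column space of $\X^k$, and let $\mP$ be block diagonal with blocks $\mP^k$. Let $\mP_0$ project onto the column space of $\X$, which lies in the range of $\mP$. With $\e=\y-\X\bth$,
\[
2n\Delta=\e^T(\mP-\mP_0)\e\sim\sigma^2\chi^2_{(K-1)d}.
\]
So $\Delta=(1+o(1))\sigma^2(K-1)d/(2n)$ in probability. Also $M=\|\X\|_2^2/n\le1+o(1)$ with probability tending to one. Apply part 1 with $\mu=\tau=1$ and $\epsilon=D^{-1/4}$. The claim follows, since $D/d\to1-a$ and $F_{\rm LN}=(1+o(1))\sigma^2(K-1)d^2/(2n^2)$.

\textbf{Part 3.} Let $\pi(u)=1/(1+e^{-u})$. Then $0<\pi'\le1/4$, and $\pi'\ge0.1$ on $[-2,2]$. Put $\vr(\w)=\pi(\X\w)-\y$ and $b_j=\mathbf 1\{|\x_j^T\bth|\le1\}$. With $\mP$ as above, $n\Lambda(\w)=\|\mP\vr(\w)\|^2$. Given $\X$, the entries of $\vr(\bth)$ are independent, centered and bounded by one, with variances $\pi'(\x_j^T\bth)$. Note that $d/n\le1/K$.

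For $C$ large enough, each of the following events has probability at least $0.99$.
\begin{itemize}
\item[(a)] $\|\X\|_2\le3\sqrt n$. This is the Gaussian norm bound above.

\item[(b)] $\|\g(\bth)\|\le5\sqrt{d/n}$. This follows from $\E\|\g(\bth)\|^2\le d/(4n)$.

\item[(c)] $\frac1n\sum_jb_j|\x_j^T\h|\ge0.1\|\h\|$ for all $\h$. For a unit vector $\h$ we have $\mathbb P(b_j=1)\ge0.68$ and $\mathbb P(|\x_j^T\h|\ge1/2)\ge0.61$, so $\E[b_j|\x_j^T\h|]\ge0.14$. By symmetrization and the contraction inequality \cite[Theorem 4.12]{lt}, the largest deviation from the mean over unit $\h$ has expectation at most $4\,\E\|\frac1n\sum_j\varepsilon_jb_j\x_j\|\le4\sqrt{d/n}$, where the $\varepsilon_j$ are random signs. Now use Markov's inequality.

\item[(d)] $\|\mP\vr(\bth)\|^2\ge0.01Kd$. The column space of $\X^k$ is uniformly distributed, so $\E P_{jj}=d/s$ and $\E P_{jj}^2=\frac{d(d+2)}{s(s+2)}\le2d^2/s^2$. By Cauchy--Schwarz,
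\[
\E[P_{jj}b_j]\ge\big(1-\sqrt{2\cdot0.32}\big)\,d/s=0.2\,d/s .
\]
The contribution of worker $k$ to $\|\mP\vr(\bth)\|^2$ thus has mean $\sum_{j\in\mathcal S_k}\E[P_{jj}\pi'(\x_j^T\bth)]\ge0.02d$. Its second moment is at most $(\tr\mP^k)^2+2\tr\big((\mP^k)^2\big)\le3d^2$. The $K$ contributions are independent, so Chebyshev's inequality applies.

\item[(e)] $\|\g(\hw)\|^2\ge d\,\Lambda(\hw)/(8n)$. This is Theorem~\ref{thm:general} with $\epsilon=1/2$ and $D\ge d/4$.
\end{itemize}
Assume that (a)--(e) hold. By (a), $f$ is $\frac94$-smooth, so $f(\hw)-\inf f\ge\frac29\|\g(\hw)\|^2$. If $\|\g(\hw)\|^2\ge d/n$, we are done, because $d/n\ge d^2/(Ks^2)$.

Otherwise put $\h=\hw-\bth$, and let $\phi(t)=t^2/(1+t)$, which is convex and increasing for $t\ge0$. For $|u|\le1$ we have $(\pi(u+t)-\pi(u))\,t\ge0.1\,\phi(|t|)$, and for all $u$ the left side is nonnegative. By (b), Jensen's inequality and (c),
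\[
6\sqrt{d/n}\,\|\h\|\ \ge\ \h^T\big(\g(\hw)-\g(\bth)\big)\ \ge\ \frac{0.1}{n}\sum_j\phi\big(b_j|\x_j^T\h|\big)\ \ge\ 0.1\,\phi(0.1\|\h\|).
\]
For $K$ large, this implies $\|\h\|\le C'\sqrt{d/n}$ with an absolute constant $C'$. By (a) and (d),
\[
\sqrt{n\Lambda(\hw)}\ge\|\mP\vr(\bth)\|-\tfrac14\|\X\h\|\ge0.1\sqrt{Kd}-C'\sqrt d\ge0.05\sqrt{Kd}
\]
for $K$ large. So $\Lambda(\hw)\ge d/(400s)$, and (e) gives $\|\g(\hw)\|^2\ge d^2/(3200Ks^2)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

Part 2 is in Lemma~\ref{lem:avg}. Below we use $\E\|\w^*-\bth\|^2=\sigma^2\E\tr\W^{-1}=\sigma^2d/(n-d-1)$.

\begin{proof}[Proof of part 1]
Let $R(\bth)=\E_{\bth}\|\hw-\bth\|^2$. We may assume that $R$ is bounded, since otherwise both suprema are infinite.

\emph{Step 1: The information in the transcript.} Fix $\bth$. The score of the pooled data is
\[
\bze=\sigma^{-2}\X^T(\y-\X\bth)=-\sigma^{-2}\su s\,\g^k(\bth).
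\]
It has mean zero, and $\E_{\bth}\|\bze\|^2=nd/\sigma^2$. Apply Lemma~\ref{lem:gauss} with $\vv=\bth$. Each $\bPi^k$ then has rank at least $d-m-2$. Also $\vu^k=\mP^k(\X^k\bth-\y^k)$, so $\E_{\bth}\|\vu^k\|^2=\sigma^2d$. Let $\bar\bze=\E_{\bth}[\bze\mid\cT]$. Then
\begin{align*}
\E_{\bth}\|\bar\bze\|^2&=\frac{nd}{\sigma^2}-\frac1{\sigma^4}\su\E_{\bth}\big[\|\vu^k\|^2\tr\bPi^k\big]\\
&\le J:=\frac{Kd(s-d+m+2)}{\sigma^2}.
\end{align*}

\emph{Step 2: The van Trees argument.} Give $\bth$ the prior $N(0,\rho^2\I)$. Given the data and the seed, $\hw$ is fixed, and $\bth$ has a Gaussian posterior whose log-density has gradient $\bze-\bth/\rho^2$. Integration by parts gives
\[
\E\big[(\hw-\bth)^T(\bze-\bth/\rho^2)\big]=d .
\]
For each fixed $\bth$, the output $\hw$ is $\cT$-measurable and $\E_{\bth}\bar\bze=0$. Hence
\begin{align*}
\E_{\bth}\big[(\hw-\bth)^T(\bze-\bth/\rho^2)\big]&=\E_{\bth}\big[(\hw-\bth)^T(\bar\bze-\bth/\rho^2)\big]\\
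&\le\sqrt{R(\bth)\,\big(J+\|\bth\|^2/\rho^4\big)}.
\end{align*}
Average over the prior and apply Cauchy--Schwarz again:
\begin{equation}\label{eq:vt}
\E\|\hw-\bth\|^2\ge\frac{d^2}{J+d/\rho^2}.
\end{equation}
Letting $\rho\to\infty$ proves the second inequality of part 1.

\emph{Step 3: From $\bth$ to $\w^*$.} Let $\w_\rho$ be the posterior mean given all the data, and put
\[
v_\rho=\E\|\w_\rho-\bth\|^2=\sigma^2\,\E\tr(\W+\sigma^2\rho^{-2}\I)^{-1}.
\]
By monotone convergence, $v_\rho\to\sigma^2d/(n-d-1)$. Both $\hw$ and $\w^*$ are functions of the data and the seed. Therefore
\begin{align*}
\E\|\hw-\w_\rho\|^2&=\E\|\hw-\bth\|^2-v_\rho,\\
\E\|\w^*-\w_\rho\|^2&=\frac{\sigma^2d}{n-d-1}-v_\rho\ \longrightarrow\ 0 .
\end{align*}
By \eqref{eq:vt}, the first quantity has limit inferior at least $\cE(s-d+m+2)$ as $\rho\to\infty$. By the triangle inequality in $L^2$, so does $\E\|\hw-\w^*\|^2$. An average over the prior is at most the supremum over $\bth$, which finishes the proof.
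\end{proof}

\begin{proof}[Proof of part 3]
Each worker exchanges at most $m$ models, and its messages satisfy \eqref{eq:equiv}. Put $t=s-d+m-1$ and $\h=\w_0-\bth$. Below, $C$ depends only on $\sigma$, $s$, $d$ and $m$.

For $k>K_0$, let $\e^k=\y^k-\X^k\w_0$ and
\[
\bpsi^k=-s\,\mQ^k\g^k(\w_0)=\mQ^k(\X^k)^T\e^k .
\]
This is a fixed function of $\X^k$, $\e^k$ and the random directions, because $\p^k=-(\W^k)^{-1}(\X^k)^T\e^k$. Given $\h$, the $\bpsi^k$ are independent and identically distributed, with $\e^k\mid\X^k\sim N(-\X^k\h,\sigma^2\I)$. Write $\E_{\h}$ for expectation under this law.

\emph{Step 1: The case $\h=0$.} Apply Lemma~\ref{lem:gauss} with $\bth=\vv=0$ to the protocol that sends only the random directions. Then $\bPi^k=\I-\mQ^k$, which has rank $d-m+1$ almost surely. So
\begin{align*}
\E_0\|\bpsi^k\|^2&=\E_0\|(\X^k)^T\e^k\|^2-\E_0\|\bPi^k(\X^k)^T\e^k\|^2\\
&=\sigma^2sd-(d-m+1)\sigma^2d=\sigma^2dt .
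\end{align*}
By orthogonal invariance, $\E_0\bpsi^k=0$ and $\E_0[\bpsi^k((\X^k)^T\e^k)^T]$ is a multiple of $\I$. Its trace is $\E_0\|\bpsi^k\|^2$, so it equals $\sigma^2t\,\I$.

\emph{Step 2: General $\h$.} Differentiating the Gaussian density of $\e^k$ under the integral shows that $\E_{\h}\bpsi^k$ and $\E_{\h}\|\bpsi^k\|^2$ are smooth in $\h$. Their first two derivatives are bounded for $\|\h\|\le1$, since $\|\bpsi^k\|\le\|(\X^k)^T\e^k\|$ and Gaussian polynomials have finite moments. The score at $\h=0$ is $-\sigma^{-2}(\X^k)^T\e^k$. So, by Step 1, the Jacobian of $\E_{\h}\bpsi^k$ at $0$ is $-t\,\I$. Hence
\[
\|\E_{\h}\bpsi^k+t\h\|\le C\|\h\|^2,\qquad\E_{\h}\|\bpsi^k\|^2\le\sigma^2dt+C(\|\h\|+\|\h\|^2).
\]
For $\|\h\|\le1$ these bounds follow from Taylor's theorem. For $\|\h\|>1$ they follow from $\E_{\h}\|\bpsi^k\|^2\le C(1+\|\h\|^2)$.

\emph{Step 3: The risk.} Since $\hw-\bth=\h+\frac{1}{t(K-K_0)}\sum_{k>K_0}\bpsi^k$,
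\[
\E\big[\|\hw-\bth\|^2\mid\h\big]\le C\|\h\|^4+\frac{\sigma^2dt+C(\|\h\|+\|\h\|^2)}{t^2(K-K_0)} .
\]
Each $\w^k-\bth$ is centered. Its squared norm is distributed as $\sigma^2\chi^2_d/\chi^2_{s-d+1}$ with independent numerator and denominator, so its fourth moment is finite when $s\ge d+4$. Therefore $\E\|\h\|^4=O(K_0^{-2})=o(1/K)$. It follows that
\[
\E\|\hw-\bth\|^2\le\frac{\sigma^2d}{Kt}+o(1/K),
\]
uniformly in $\bth$.

Finally, adding $\X\va$ to $\y$ adds $\va$ to both $\hw$ and $\w^*$. So $\hw-\w^*$ is a function of $\X$, the seed and the residual $\y-\X\w^*$. Given $\X$, it is independent of the centered vector $\w^*-\bth$. Hence
\[
\E\|\hw-\w^*\|^2=\E\|\hw-\bth\|^2-\frac{\sigma^2d}{n-d-1}\le\cE(t)+o(1/K).\qedhere
\]
\end{proof}

\end{document}
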